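\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MSD}{\mathrm{MSD}}
\allowdisplaybreaks

\begin{document}
\title{The Price of an Unknown Task Graph in\\ Decentralized Multitask Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-regularized multitask learning is Bayes optimal when the tasks follow a Gaussian Markov random field with a known Laplacian. We determine how much is lost when the Laplacian is unknown. Consider $K$ agents holding estimates of their $M$-dimensional models, with Gaussian errors of variance $\sigma^2$ per coordinate, and let $\Lambda=\log(2KM)$. We construct one estimator whose mean-square deviation, for every weighted graph, is at most $1+O(\sqrt{\Lambda/M})$ times the known-graph Bayes risk, plus $O(\sigma^2\Lambda)$. No condition is placed on the connectivity, the degrees, the weights or the noise level. Both terms are necessary: for $\log K\le M\le K$, the minimax excess risk over graphs of effective dimension at most $r\ge2$ is of exact order $\sigma^2(\log r+\frac rK\sqrt{M\log K})$. The key step shows that every graph can be replaced by a weighted minor with $O(1+r/\varepsilon)$ edges, at the cost of a factor $1+\varepsilon$ in risk. The optimal estimator takes exponential time. We also give a polynomial-time rule with the optimal worst-case excess risk, and implement both by neighbor communication in a number of rounds that does not depend on any spectral gap. For linear regression at bounded signal-to-noise ratio, a constant-factor version of the guarantee holds from $\log(2K)$ samples per agent.
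\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, empirical Bayes, Gaussian Markov random fields, graph minors, minimax risk, multitask learning.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{gents} in a network often pursue tasks that are related but different. Consensus then introduces bias, while learning in isolation wastes data. Multitask learning over graphs offers a compromise~\cite{nassif}. Each agent $k$ keeps a model $w_k\in\mathbb R^M$ with cost $J_k$, and the network solves
\begin{equation}
\min_{w_1,\dots,w_K}\;\sum_{k=1}^KJ_k(w_k)+\frac\eta2\sum_{k,\ell=1}^KL_{k\ell}\,w_k^\top w_\ell ,
\label{eq:reg}
\end{equation}
where the graph Laplacian $L$ describes which tasks are similar. Under a Gaussian Markov random field (GMRF) prior with precision $L$ and Gaussian observations, \eqref{eq:reg} with the appropriate $\eta$ yields the posterior mean. Its mean-square deviation (MSD), denoted by $\MSD^\star$, can be smaller than that of isolated agents by an arbitrarily large factor.

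The matrix $L$ is seldom available. Wan and Vlaski~\cite{wan} propose to estimate it from non-cooperative stochastic gradient iterates and to insert the estimate into~\eqref{eq:reg}. For known connectivity, large $M$ and small stepsizes $\mu,\mu'$, they bound the squared distance to the known-graph solution by $O(1/M+\mu)+O(\mu')$, with constants that depend on $K$, on $L^{-1}$ and on local norms of $L$. Their simulations show a clear benefit from cooperation. The bound does not certify this benefit, since isolated agents already have an error of order $\mu$. This leaves the basic question open: \emph{how much of the known-graph gain can be obtained without knowing the graph?}

We answer this question for local estimates with Gaussian errors of variance $\sigma^2$, for which isolated agents have $\MSD=\sigma^2M$. With $\Lambda\triangleq\log(2KM)$, a single estimator satisfies
\begin{equation}
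\MSD\le\Bigl(1+C\sqrt{\Lambda/M}\Bigr)\MSD^\star+C\sigma^2\Lambda
\label{eq:main}
\end{equation}
for every $L$, where $C$ is an absolute constant. Thus, if knowing the graph would reduce the MSD by any factor $g=o(M/\Lambda)$, then a reduction by $(1-o(1))g$ is possible with no knowledge of it. This holds even when $K$ is much larger than $M$, so that the graph has far more free parameters than there are observations. Matching lower bounds show that neither term in~\eqref{eq:main} can be improved in general.

The estimator makes no attempt to recover $L$. We show that, for the purpose of estimating the tasks, every graph behaves like a small graph on clusters of agents. There are few such graphs, so the data can select among them cheaply.

\subsection{Relation to Existing Studies}
\noindent\textbf{Joint learning of models and graphs:}
Besides~\cite{wan}, decentralized methods have been developed to identify clusters of agents~\cite{zhao} and to optimize a collaboration graph together with the models~\cite{zantedeschi}. Their guarantees concern cluster recovery and optimization. We know of no earlier bound relative to the known-graph Bayes risk that is of the form~\eqref{eq:main} and uniform over graphs.

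\textbf{Graph learning:}
Laplacians can be fitted to noiseless graph signals by constrained maximum likelihood~\cite{egilmez}. The sign-constrained estimator has normalized Stein loss of order $\sqrt{\log K/M}$ when correlations are bounded away from one, and this rate is minimax~\cite{soloff}. The edges can be recovered when none of them is weak~\cite{kelner}. Here the signals are noisy, edges may be arbitrarily weak, and correlations may be arbitrarily close to one.

\textbf{Estimation of many means:}
The Efron--Morris estimator~\cite{efron} adapts to any task covariance, but it needs $M>K+1$ and its excess MSD is of order $\sigma^2K$. Duan and Wang~\cite{duan} adapt to near-consensus, clustered and low-rank tasks. Blanchard, Fermanian and Marienwald~\cite{blanchard} choose convex combinations of local means by minimizing an upper confidence bound, and our polynomial-time rule is a variant of theirs. Bellec and Yang~\cite{bellecyang} show that tuning $\eta$ for a given penalty matrix is essentially free. To choose among different matrices we use $Q$-aggregation~\cite{dai,bellec}, whose cost is logarithmic in the number of candidates. Applied to a grid of all Laplacians, it would give only an excess MSD of order $\sigma^2K\Lambda$.

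\textbf{Graph sparsification:}
Spectral sparsifiers keep all $K$ nodes and have $O(K/\varepsilon^2)$ edges~\cite{bss}. Li and Schild~\cite{li} and Bravo-Hermsdorff and Gunderson~\cite{bravo} reduce a graph by random deletions, contractions and reweightings that preserve the inverse Laplacian in expectation. In~\cite{li} this gives minors with $O(d\log d/\varepsilon^2)$ edges that are accurate on a prescribed $d$-dimensional subspace. We borrow their random step. Our addition is a concave potential that controls the Bayes risk in terms of the effective dimension alone.

\subsection{Summary of Contributions}
\begin{itemize}
\item \textbf{Known-graph performance without the graph:} We prove a compression theorem for task graphs (Theorem~\ref{thm:compress}) and deduce~\eqref{eq:main} (Theorem~\ref{thm:upper}).
\item \textbf{The exact price:} We determine the minimax excess MSD as a function of the effective dimension, up to absolute constants when $M\le K$ and up to logarithmic factors otherwise (Theorem~\ref{thm:minimax}).
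\item \textbf{Computation and communication:} A convex rule attains the optimal worst-case excess (Theorem~\ref{thm:convex}). Restricting either rule to $T$ rounds of neighbor communication costs $\sigma^2M/T$ up to logarithmic factors, and this cost is necessary (Theorem~\ref{thm:local}).
\item \textbf{Few samples per agent:} A constant-factor guarantee holds for linear regression with far fewer than $M$ samples per agent (Theorem~\ref{thm:regression}).
\end{itemize}

\subsection{Notation}
\noindent We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Models and Proposed Algorithm}
\subsection{GMRF Prior for Model Parameters}
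\noindent We adjoin a \emph{ground} node $0$ to the agents $1,\dots,K$. There are $N=K(K+1)/2$ possible edges. For $e=\{k,\ell\}$ with $0\le k<\ell\le K$, define $b_e\in\mathbb R^K$ by $b_e^\top x=x_\ell-x_k$, with the convention $x_0=0$. A generalized graph Laplacian (GGL) is a positive definite matrix that is a nonnegative combination of the matrices $b_eb_e^\top$. Edges to the ground are the self-loops of~\cite{wan}.

\begin{assumption}[GMRF model]\label{as:prior}
The matrix $W\in\mathbb R^{K\times M}$, whose rows are the true models $w_1,\dots,w_K$, has independent $\mathcal N(0,L^{-1})$ columns for an unknown GGL $L$.
\end{assumption}

\subsection{Non-Cooperative Phase and Known-Graph Benchmark}
\begin{assumption}[Local estimates]\label{as:noise}
Agent $k$ holds row $y_k$ of $Y=W+\sigma Z$. The entries of $Z$ are independent standard Gaussians, independent of $W$, and $\sigma>0$ is known.
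\end{assumption}
This is exact for mean estimation from $i$ streaming observations with Gaussian noise of variance $\sigma_v^2$, where $y_k$ is the running average and $\sigma^2=\sigma_v^2/i$. It is also the isotropic case of the Gaussian approximation of stochastic gradient iterates used in~\cite{wan}, with $\sigma^2$ proportional to the stepsize.

For an estimator $\widehat W$, let $\MSD\triangleq K^{-1}\E\|\widehat W-W\|_F^2$. Define
\begin{equation}
H\triangleq(I+\sigma^2L)^{-1},\qquad \Sigma\triangleq I+(\sigma^2L)^{-1}=(I-H)^{-1},\qquad r(L)\triangleq\Tr H .
\end{equation}
The columns of $Y$ have covariance $\sigma^2\Sigma$. The posterior mean of $W$ is $HY$, and each column has posterior covariance $\sigma^2H$. Hence
\begin{equation}
\MSD^\star=\sigma^2M\,\frac{r(L)}K,\qquad \MSD-\MSD^\star=\frac1K\,\E\|\widehat W-HY\|_F^2 .
\label{eq:pyth}
\end{equation}
We call $r(L)\in(0,K)$ the \emph{effective dimension}. The known-graph gain is the factor $K/r(L)$.

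\subsection{Cooperative Phase over Graph Minors}
\noindent For edge weights $a\in[0,\infty]^N$, define the filter $H_a$ by
\begin{equation}
H_ay=\operatorname*{arg\,min}_{x\in\mathbb R^K}\;\|x-y\|^2+\sum_ea_e(b_e^\top x)^2 ,
\end{equation}
where $a_e=\infty$ imposes $b_e^\top x=0$. A zero weight deletes an edge and an infinite weight contracts it. We call the remaining edges \emph{soft} and write $s(a)$ for their number. The contracted edges split $\{0,\dots,K\}$ into connected \emph{clusters}, and $q(a)$ is the number of clusters that do not contain the ground.

Let $L_a=\sum_{e\text{ soft}}a_eb_eb_e^\top$, and let the columns of $U$ be an orthonormal basis of the vectors that satisfy the constraints. Then
\begin{equation}
H_a=U(I+U^\top L_aU)^{-1}U^\top,\qquad H_aL_aH_a=H_a-H_a^2 .
\label{eq:filter}
\end{equation}
So $0\preceq H_a\preceq I$, and $H_a$ has rank $q(a)$. It is the limit of the filters in which the infinite weights are replaced by large finite ones. We have $H=H_{a^o}$, where $\sigma^2L=\sum_ea^o_eb_eb_e^\top$.

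Put $R=16MK^4$. Let $\mathcal D$ be the finite set of all $a$ whose soft weights lie in $\{j/R:j=1,\dots,R^2\}$ and in which every pair inside a cluster has infinite weight. Assign to $a\in\mathcal D$ the complexity
\begin{equation}
\kappa(a)\triangleq K\log\bigl(q(a)+1\bigr)+10\bigl(s(a)+1\bigr)\Lambda .
\end{equation}
For a probability vector $\theta$ on $\mathcal D$, write $W_\theta=\sum_a\theta_aH_aY$. The \emph{minor rule} returns $W_{\hat\theta}$, where $\hat\theta$ minimizes
\begin{equation}
F(\theta)\triangleq\|Y-W_\theta\|_F^2+\sum_{a\in\mathcal D}\theta_a\Bigl[\tfrac12\|H_aY-W_\theta\|_F^2+2\sigma^2M\Tr H_a+25\sigma^2\kappa(a)\Bigr].
\label{eq:minorrule}
\end{equation}

Since $\mathcal D$ is exponentially large, we also consider a polynomial-time \emph{convex rule}. With $y_0=0$, it returns $\hat w_k=\sum_{\ell=0}^K\hat\alpha_\ell y_\ell$ for agent $k$, where the probability vector $\hat\alpha$ minimizes
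\begin{equation}
F_k(\alpha)\triangleq\Bigl\|\sum_{\ell}\alpha_\ell y_\ell-y_k\Bigr\|^2+2\sigma^2M\alpha_k+2\sigma\sqrt{2\Lambda}\sum_\ell\alpha_\ell\|y_\ell-y_k\| .
\label{eq:convexrule}
\end{equation}

Algorithm~\ref{alg} runs either rule over a communication graph $\mathcal G$ in $3T$ rounds, using the random partition of~\cite{ckr}. If enough rounds are available to gather all of $Y$, the whole network can instead be treated as one cell. We analyze that case first.

\begin{algorithm}[ht]
\caption{Multitask Learning without a Task Graph}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} noise level $\sigma$; an integer $T\ge1$; a shared radius $\rho$, uniform on $\{1,\dots,T\}$.
\STATE \textsc{Phase I (Non-cooperative)}
\STATE \hspace{0.5cm}Each agent $k$ computes $y_k$ from its own data.
\STATE \textsc{Phase II (Cooperative)}
\STATE \hspace{0.5cm}Each agent draws an independent priority, uniform on $[0,1]$.
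\STATE \hspace{0.5cm}Each agent takes as its leader the agent of highest priority within $\rho$ hops.
\STATE \hspace{0.5cm}Agents with the same leader form a \emph{cell} $B$ and relay their $y_k$ to that leader.
\STATE \hspace{0.5cm}The leader applies \eqref{eq:minorrule} or \eqref{eq:convexrule} to these rows, with $|B|$ in place of $K$, and relays the results back.
\STATE \textbf{Return:} $\{\hat w_k\}_{k=1}^K$
\end{algorithmic}
\end{algorithm}

\section{Estimation Quality Analysis}
\noindent Assumptions~\ref{as:prior} and~\ref{as:noise} are in force unless stated otherwise.

\subsection{Graph Approximation Error}
\noindent By~\eqref{eq:pyth}, using $H_a$ in place of $H$ increases the MSD by $\sigma^2(M/K)\|(H_a-H)\Sigma^{1/2}\|_F^2$.

\begin{theorem}[Graph compression]\label{thm:compress}
Let $L$ be any GGL and $r=r(L)$. For every integer $m\ge1$ there is $a\in[0,\infty]^N$ such that $s(a)\le m$, $q(a)\le m+8r$, $\Tr(\Sigma(H_a-H_a^2))\le8r$, and
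\begin{equation}
\|(H_a-H)\Sigma^{1/2}\|_F^2\le\frac{1024\,r^2}m .
\label{eq:compress}
\end{equation}
In particular, the MSD of $H_aY$ is at most $(1+1024\,r/m)\,\MSD^\star$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}
The size of the minor does not depend on $K$ or on the conditioning of $L$. The larger the gain that a graph offers, the smaller the minor that reproduces it.

\subsection{Excess Error in Multitask Learning}
\begin{theorem}[Known-graph performance]\label{thm:upper}
For all $K,M\ge1$, every GGL $L$ and every integer $m\ge1$, the minor rule satisfies, with $r=r(L)$,
\begin{equation}
\MSD-\MSD^\star\le C\sigma^2\Bigl[\underbrace{\frac{Mr^2}{Km}}_{\text{compression}}+\underbrace{\frac{m\Lambda}K}_{\text{edges}}+\underbrace{\log\bigl(1+\min\{K,m+8r\}\bigr)}_{\text{cluster labels}}\Bigr].
\label{eq:upper}
\end{equation}
The first term can be omitted if $L$ has at most $m$ edges, counting self-loops. In particular, \eqref{eq:main} holds.
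\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}
For a graph of average degree $\bar d$, the excess is therefore $O(\sigma^2(1+\bar d)\Lambda)$. Hubs and heavy edges inflate the topology sensitivity index that governs the Laplacian error bound in~\cite{wan}, but they do not enter this bound.

Theorem~\ref{thm:upper} also applies to unequal noise. Suppose agent $k$ has Gaussian noise with a known covariance $\Pi_k$, where $\sigma^2I/\chi\preceq\Pi_k\preceq\sigma^2I$. It can add independent noise to meet Assumption~\ref{as:noise}. The known-graph risk for the original data is at least $(M/K)\Tr(L+\chi\sigma^{-2}I)^{-1}\ge\MSD^\star/\chi$, so only a factor $\chi$ is lost.

\subsection{The Minimax Price of an Unknown Graph}
\noindent Define
\begin{equation}
\mathcal E(K,M,r)\triangleq\inf_{\widehat W}\;\sup_{L:\;r(L)\le r}\frac{\MSD-\MSD^\star}{\sigma^2}.
\end{equation}
The infimum ranges over all estimators, including centralized ones that know $r$.

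\begin{theorem}[Minimax excess MSD]\label{thm:minimax}
There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$ and $2\le r\le K$. If $M\le K$, then
\begin{equation}
\mathcal E(K,M,r)\asymp\min\Bigl\{M,\;\log r+\frac rK\sqrt{M\log K}\Bigr\}.
\label{eq:minimax}
\end{equation}
For $\log K\le M\le K$, the minor rule attains this order for all $r$ simultaneously. If $M>K$, then $c\psi/\sqrt\Lambda\le\mathcal E(K,M,r)\le C\Lambda\psi$, where $\psi=\min\{K,\,1+r\sqrt M/K\}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}
Taking $r=K$ shows that the factor in~\eqref{eq:main} is sharp, and taking $r=K^{1/4}$ shows that the additive term is sharp. The theorem also locates a threshold at $M\asymp\log K$. When $M/\log K\to\infty$, the excess is a vanishing fraction of the non-cooperative MSD, uniformly over graphs. When $M\le\log K$, every estimator retains a constant fraction of the non-cooperative MSD on some graph whose known-graph gain is at least $K^{3/4}$.

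\section{Limited Computation, Communication and Data}
\subsection{Polynomial-Time Cooperation}
\begin{theorem}[Convex rule]\label{thm:convex}
For every GGL, the convex rule satisfies $\MSD\le\MSD^\star+C\sigma^2\sqrt{M\Lambda}$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}
By~\eqref{eq:minimax} with $r=K$, this is minimax optimal over all GGLs when $\log K\le M\le K$. It recovers every gain that is $o(\sqrt{M/\Lambda})$, compared with $o(M/\Lambda)$ for the minor rule. We do not know whether~\eqref{eq:main} is attainable in polynomial time. The problem contains high-dimensional Gaussian clustering as a limiting case, for which there is evidence of a computational barrier~\cite{even}.

\subsection{Neighbor Communication}
\noindent In this subsection, $\mathcal G$ contains every edge of $L$ between two agents, as in~\cite{wan}. It may contain other edges too. Let $\mathcal N_k^t$ be the set of agents within $t$ hops of $k$. Write $V_k(B)$ for the posterior variance of a coordinate of $w_k$ given $\{y_\ell:\ell\in B\}$.

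\begin{lemma}[Locality]\label{lem:local}
If $B\supseteq\mathcal N_k^t$, then $V_k(B)\le\sigma^2H_{kk}+\sigma^2/(t+1)$.
\end{lemma}

\begin{theorem}[Decentralized performance]\label{thm:local}
Let $\gamma_T=C\log(2K)\log(2T)/T$. With the minor rule and the convex rule, respectively, Algorithm~\ref{alg} satisfies
\begin{align}
\MSD&\le\Bigl(1+C\sqrt{\Lambda/M}\Bigr)\bigl(\MSD^\star+\gamma_T\sigma^2M\bigr)+C\sigma^2\Lambda,\\
\MSD&\le\MSD^\star+\gamma_T\sigma^2M+C\sigma^2\sqrt{M\Lambda}.
\end{align}
Conversely, if $\mathcal G$ is a path, every $T$-round algorithm has worst-case excess MSD at least $\sigma^2M\bigl(\frac1{2T+1}-\frac1K\bigr)$, even if it knows $L$.
\end{theorem}
\begin{proof}
Both statements are proved in the Appendix.
\end{proof}
Up to logarithmic factors, $M$ rounds therefore suffice for~\eqref{eq:main}, and $\sqrt M$ rounds suffice for Theorem~\ref{thm:convex}, whatever the diameter or spectral gap of the network. We count rounds only and place no limit on message size.

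\subsection{Linear Regression with Few Samples}
\noindent We now replace Assumption~\ref{as:noise} by the regression model simulated in~\cite{wan}, with Gaussian data and equal variances. Agent $k$ observes $n$ pairs $(u_{k,i},d_k(i))$ with
\begin{equation}
d_k(i)=u_{k,i}^\top w_k+v_k(i),\qquad u_{k,i}\sim\mathcal N(0,I_M),\qquad v_k(i)\sim\mathcal N(0,\sigma_v^2).
\end{equation}
All regressors and noises are independent of each other and of $W$. Let $\MSD_n^\star$ be the Bayes risk when $L$ is known, and let $\mathrm{SNR}=\max_k\E\|w_k\|^2/\sigma_v^2$.

Form $y_k=n^{-1}\sum_id_k(i)u_{k,i}$ and $\bar\sigma^2=\max_kn^{-2}\sum_id_k(i)^2$. For $a\in\{0,\infty\}^N$, the filter $H_a$ is an orthogonal projection that averages over each cluster and sets the ground cluster to zero. Among these projections, let $\widehat\Pi$ minimize $\|Y-\Pi Y\|_F^2+8\bar\sigma^2M\operatorname{rank}\Pi$.

\begin{theorem}[Few-sample regression]\label{thm:regression}
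If $\min\{n,M\}\ge\log(2K)$, then for every GGL the estimator $\widehat\Pi Y$ satisfies
\begin{equation}
\MSD\le C(1+\mathrm{SNR})\Bigl(\MSD_n^\star+\frac{\sigma_v^2\log(2K)}n\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}
At bounded SNR, the additive term is small as soon as $n\gg\log K$, whereas an isolated agent needs a sample size of order $M$ to learn its model.

\section{Conclusion}
\noindent Under a GMRF prior, the benefit of a task graph can be obtained without knowing or recovering it. The price is a factor $1+O(\sqrt{\Lambda/M})$, plus the error of estimating $O(\Lambda)$ extra parameters per agent, and both are unavoidable in general. Our sharp results assume Gaussian local errors of known variance. It remains open whether~\eqref{eq:main} can be reached in polynomial time, with messages of size $O(M)$, or for general strongly convex costs.

\appendix
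\noindent Except in the proof of Theorem~\ref{thm:regression}, we rescale so that $\sigma=1$. We use two standard facts about electrical networks~\cite[Chs.~2--3]{lyons}. Let $\Theta=\sum_ea_eb_eb_e^\top\succ0$, with finite conductances $a_e$ and parallel edges allowed.
\begin{itemize}
\item[(E1)] Column $k$ of $\Theta^{-1}$ is the potential of the unit current from $k$ to the ground. This current minimizes the energy $\sum_ef_e^2/a_e$ among unit flows $f$ from $k$ to the ground, and the minimum is $(\Theta^{-1})_{kk}$.
\item[(E2)] The unit current is acyclic. It is therefore a convex combination of unit flows along simple paths that follow its direction, and no edge carries more than one unit.
\end{itemize}
Adding $I$ to $\Theta$ joins each agent to the ground by a further edge of conductance one, which we call its \emph{data edge}.

\section*{Proof of Theorem~\ref{thm:compress}}
\paragraph{One random step}
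Fix weights $a$. For a soft edge $e$, put
\[
u_e=\sqrt{a_e}\,H_ab_e,\qquad p_e=a_eb_e^\top H_ab_e\in[0,1),\qquad\beta_e=u_e^\top\Sigma u_e .
\]
By~\eqref{eq:filter} and $\Sigma\succeq I$,
\begin{equation}
\sum_{e\text{ soft}}\beta_e=\Tr\bigl(\Sigma(H_a-H_a^2)\bigr),\qquad\|u_e\|^2\le\beta_e .
\label{eq:beta}
\end{equation}
Multiply $a_e$ by $1+x$, where $x\ge-1$. The Sherman--Morrison formula in~\eqref{eq:filter} shows that $H_a$ changes to $H_a+t\,u_eu_e^\top$ with $t=-x/(1+xp_e)$. Deletion gives $t=1/(1-p_e)$. If $p_e>0$, contraction is the limit $x\to\infty$ and gives $t=-1/p_e$. All values in between are attained, and if $p_e=0$, all $t\le1$ are attained.

Both values $t=\pm1/\max\{p_e,1-p_e\}$ are therefore feasible. A \emph{step on $e$} chooses between them by a fair coin. It has $\E t=0$ and $|t|\le2$, and it deletes or contracts $e$ with probability at least $1/2$.

\paragraph{The potential}
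Define
\[
\Psi(a)=\Tr H_a+\Tr\bigl(\Sigma(H_a-H_a^2)\bigr)\ge0 .
\]
A step on $e$ changes $\Psi$ by $-t^2\|u_e\|^2\beta_e\le0$ in expectation. Since $\Sigma(I-H)=I$, we have $\Psi(a^o)=2r$.

Start from $a^o$. While $s(a)>m$ and $\Psi(a)\le8r$, take a step on a soft edge with the smallest $\beta_e$. The number of soft edges never increases, and the expected number of steps taken at each of its values is at most two. So the process stops almost surely. The filters form a bounded martingale, and $\Psi$ is a bounded supermartingale. By optional stopping and Markov's inequality, the final weights have $\Psi>8r$ with probability at most $1/4$.

\paragraph{The accumulated error}
By~\eqref{eq:beta}, a step taken with $s$ soft edges has $\beta_e\le8r/s$. Thus
\[
\|t\,u_eu_e^\top\Sigma^{1/2}\|_F^2=t^2\|u_e\|^2\beta_e\le256\,r^2/s^2 .
\]
Martingale increments are orthogonal, so the final weights satisfy
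\[
\E\|(H_a-H)\Sigma^{1/2}\|_F^2\le\sum_{s>m}\frac{512\,r^2}{s^2}\le\frac{512\,r^2}m .
\]
Hence~\eqref{eq:compress} fails with probability at most $1/2$. Some outcome therefore satisfies both~\eqref{eq:compress} and $\Psi(a)\le8r$, and it has $s(a)\le m$ by the stopping rule.

Finally, $H_a-H_a^2$ has rank at most $m$ by~\eqref{eq:filter}. At least $q(a)-m$ eigenvalues of $H_a$ thus equal one, which gives $q(a)\le m+\Tr H_a\le m+8r$.\hfill$\square$

\section*{Proof of Theorem~\ref{thm:upper}}
\begin{lemma}[Rounding]\label{lem:round}
If $\Tr(\Sigma(H_a-H_a^2))\le8K$, there is $a'\in\mathcal D$ with $s(a')\le s(a)$, $q(a')\le q(a)$ and $\|(H_{a'}-H_a)\Sigma^{1/2}\|_F^2\le1/M$.
\end{lemma}
\begin{proof}
Obtain $a'$ by contracting each soft edge with $a_e>R$ and rounding the other soft weights down to multiples of $1/R$. Temporarily replace all infinite weights in $a$ and $a'$ by one large finite number $A$. The resolvent identity gives
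\[
\|(H_{a'}-H_a)\Sigma^{1/2}\|_F\le\sum_e\frac{|a_e-a'_e|}{\sqrt{a_e}}\,\|H_{a'}b_e\|\,\sqrt{\beta_e},
\]
where the sum runs over the originally soft edges of $a$.

For a rounded edge, $|a_e-a'_e|\le\min\{a_e,1/R\}$ and $\|H_{a'}b_e\|\le\sqrt2$, so the coefficient of $\sqrt{\beta_e}$ is at most $\sqrt{2/R}$. For a newly contracted edge, entry $k$ of $AH_{a'}b_e$ is the flow through $e$ of a unit current from $k$ to the ground. By (E2), $A\|H_{a'}b_e\|\le\sqrt K$, so the coefficient is at most $\sqrt{K/R}$.

Let $A\to\infty$. By Cauchy--Schwarz and~\eqref{eq:beta}, the squared error is at most $(2K/R)\cdot N\cdot8K\le1/M$. Lastly, give infinite weight to all pairs inside each cluster of $a'$. This leaves the filter unchanged and puts $a'$ in $\mathcal D$.
\end{proof}

The next lemma is a version of the $Q$-aggregation inequality of~\cite{dai,bellec}. We include a proof for completeness.

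\begin{lemma}[Aggregation]\label{lem:agg}
For every $a'\in\mathcal D$, $\;\E\|W_{\hat\theta}-W\|_F^2\le\E\|H_{a'}Y-W\|_F^2+25\kappa(a')$.
\end{lemma}
\begin{proof}
At most $(q+1)^K(NR^2)^s$ elements of $\mathcal D$ have given values $(q,s)$, and there are at most $(K+1)(N+1)$ such pairs. Both $NR^2$ and $(K+1)(N+1)$ are at most $e^{10\Lambda}$. Hence $\sum_ae^{-\kappa(a)}\le1$.

On the simplex, $F(\theta)$ equals $\frac12\|W_\theta\|_F^2$ plus an affine function. Its value at the point mass on $a'$ is therefore at least $F(\hat\theta)+\frac12\|H_{a'}Y-W_{\hat\theta}\|_F^2$. With $D_a=H_a-H_{a'}$, we also have
\[
\sum_a\hat\theta_a\|H_aY-W_{\hat\theta}\|_F^2+\|H_{a'}Y-W_{\hat\theta}\|_F^2=\sum_a\hat\theta_a\|D_aY\|_F^2 .
\]
Substituting $Y=W+Z$ yields
\begin{equation}
\|W_{\hat\theta}-W\|_F^2\le\|H_{a'}Y-W\|_F^2+25\kappa(a')+\max_a\{\zeta_a-25\kappa(a)\},
\label{eq:basic}
\end{equation}
where $\zeta_a=2\langle Z,D_aY\rangle-2M\Tr D_a-\frac12\|D_aY\|_F^2$.

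Condition on $W$ and diagonalize $D_a$, whose eigenvalues $\nu$ lie in $[-1,1]$. Then $\zeta_a/25$ is a sum of independent terms
\[
x\xi^2+y\xi-\frac{2\nu+\nu^2f^2/2}{25},\qquad x=\frac{2\nu-\nu^2/2}{25},\qquad y=\frac{(2\nu-\nu^2)f}{25},
\]
with $\xi\sim\mathcal N(0,1)$ and $f$ fixed. Since $|x|\le|\nu|/10$,
\[
\log\E e^{x\xi^2+y\xi}=-\tfrac12\log(1-2x)+\frac{y^2}{2(1-2x)}\le x+2x^2+y^2 .
\]
The logarithm of the exponential moment of each term is thus at most $-\frac{\nu^2}{50}+\frac{\nu^2}{50}+\frac{9\nu^2f^2}{625}-\frac{\nu^2f^2}{50}\le0$. So $\E e^{\zeta_a/25}\le1$. By Jensen's inequality, the maximum in~\eqref{eq:basic} has expectation at most $25\log\sum_ae^{-\kappa(a)}\le0$.
\end{proof}

To prove the theorem, take $a$ from Theorem~\ref{thm:compress} and round it to $a'$ by Lemma~\ref{lem:round}. By~\eqref{eq:pyth},
\[
\E\|H_{a'}Y-W\|_F^2\le Mr+2048Mr^2/m+2 .
\]
Also $\kappa(a')\le K\log(1+\min\{K,m+8r\})+20m\Lambda$. Lemma~\ref{lem:agg} now gives~\eqref{eq:upper}. If $L$ has at most $m$ edges, then $a=a^o$ satisfies Theorem~\ref{thm:compress} with zero error, which removes the first term.

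For $m=\lceil r\sqrt{M/\Lambda}\rceil$, the bracket in~\eqref{eq:upper} is at most $2\frac rK\sqrt{M\Lambda}+2\Lambda$. Since $\frac rK\sqrt{M\Lambda}=\sqrt{\Lambda/M}\,\MSD^\star$, this proves~\eqref{eq:main}.\hfill$\square$

\section*{Proof of Theorem~\ref{thm:minimax}}
\noindent Write $\omega=r\sqrt M/K$ and $\mathcal E=\mathcal E(K,M,r)$. By~\eqref{eq:pyth}, the excess is the error in estimating $HY$, a target that depends on the data. We use the following form of Fano's inequality; see~\cite{chen} for related small-ball bounds.

\begin{lemma}\label{lem:fano}
Let $\vartheta\sim\pi$, let $X\sim P_\vartheta$ given $\vartheta$, and let $g_\vartheta(X)$ be a target in a Euclidean space. Suppose that, for some law $Q$ and numbers $x\ge0.1$ and $\delta>0$,
\[
\E_\pi\mathrm{KL}(P_\vartheta\|Q)\le0.4x,\qquad
\Pr_{(\vartheta,\vartheta',X)\sim\pi\otimes\pi\otimes Q}\bigl\{\|g_\vartheta(X)-g_{\vartheta'}(X)\|^2\le4\delta\bigr\}\le e^{-2x}.
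\]
Then every estimator satisfies $\E\|\hat g(X)-g_\vartheta(X)\|^2\ge\delta/100$.
\end{lemma}
\begin{proof}
Let $S$ be the event $\|\hat g(X)-g_\vartheta(X)\|^2\le\delta$. Let $p_1$ be its true probability and $p_0$ its probability under $\pi\otimes Q$. By Jensen's inequality and the triangle inequality, $p_0^2\le\E_Q[\pi(S\mid X)^2]\le e^{-2x}$. Data processing gives $0.4x\ge p_1x-h_2(p_1)$, where $h_2$ is the binary entropy. If $p_1\ge0.99$, the right side is at least $0.99x-0.057>0.4x$. Hence $p_1<0.99$.
\end{proof}

\setcounter{paragraph}{0}
\paragraph{The cost of cluster labels}
We show that
\begin{equation}
\mathcal E\ge c\min\{M,\log r\}.
\label{eq:lowA}
\end{equation}
Let $q=\lfloor\min\{r,K^{1/4},e^M\}\rfloor\ge2$, so that $\log q\ge c\min\{M,\log r\}$. Draw independent uniform labels $\iota_k\in\{1,\dots,q\}$ and independent centers $\phi_j\sim\mathcal N(0,\tau^2I_M)$, and set $w_k=\phi_{\iota_k}$.

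For fixed labels, this prior is a limit of GMRFs: ground each nonempty cluster with total weight $\tau^{-2}$ and let its internal weights tend to infinity. The matrices $H$ and $\Sigma$ converge, and the limit of $\Tr H$ is less than $q\le r$. By Fatou's lemma in~\eqref{eq:pyth}, the excess of any estimator under the limiting prior is at most its supremum over $\{L:r(L)\le r\}$. It thus suffices to bound the excess from below on average over the labels.

Let $v(n)=n\tau^4/(1+n\tau^2)$, which is increasing and concave in $n$, and let $\bar n=(K-1)/q$. Choose $\tau\le1$ so that $v(\bar n)=\bar v\triangleq\log q/(10M)$. This is possible because $\bar v\le0.1$, while $\tau=1$ gives $v(\bar n)\ge1/2$.

Fix an agent $k$. We apply Lemma~\ref{lem:fano} with $\vartheta=\iota_k$, and with $X$ consisting of $Y$ and all other labels. Let $n_j$ count the other agents with label $j$, and let $m_j$ be the posterior mean of $\phi_j$ given their data. Given the other labels, the $m_j$ are independent with laws $\mathcal N(0,v(n_j)I_M)$. If $\iota_k=j$, the conditional law of $y_k$ given the rest of $X$ is $\mathcal N(m_j,s_jI_M)$, where $s_j=1+\tau^2-v(n_j)\in[1,2]$. Row $k$ of $HY$ is then
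\[
g_j(X)=y_k-(y_k-m_j)/s_j .
\]
Under $Q$, let $y_k\sim\mathcal N(0,(1+\tau^2)I_M)$ be independent of the rest of $X$, which keeps its law. Then
\[
\mathrm{KL}(P_j\|Q)=\frac M2\,\E\log\Bigl(1+\frac{v(n_j)}{s_j}\Bigr)\le\frac{M\bar v}2=\frac{\log q}{20}.
\]

Two independent labels $j,j'$ coincide with probability $1/q$. By Chebyshev's inequality, $\Pr\{n_j<\bar n/2\}\le4/\bar n\le0.1/q$ for $K\ge K_0$. Condition on labels outside these two events. Under $Q$, the vector $g_j-g_{j'}$ then has independent centered Gaussian coordinates with a common variance of at least $v(n_j)/4\ge\bar v/8$. The Chernoff bound gives $\Pr\{\chi_M^2\le e^{-8}M\}\le e^{-3.5M}\le0.1/q$.

With $4\delta=e^{-8}M\bar v/8$, the probability in Lemma~\ref{lem:fano} is thus at most $1.2/q\le q^{-1/2}$. The lemma applies with $x=\frac14\log q$ and gives an excess of at least $c\log q$ for every agent. This proves~\eqref{eq:lowA}.

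\paragraph{The cost of edges}
We show that, for every integer $d$,
\begin{equation}
1\le d\le K/2000\ \text{ and }\ d^2\log(K/d)\le\omega^2\quad\Longrightarrow\quad\mathcal E\ge c\,d\log(K/d).
\label{eq:lowB}
\end{equation}
Take two disjoint sets of $n=\lfloor K/2\rfloor$ agents. Let $A$ be the sum of the $K\times K$ adjacency matrices of $d$ independent uniform perfect matchings between them. Put $h=r/(4K)\le1/4$, and define $\epsilon>0$ by $Mh^2\epsilon^2=c_1\log(K/d)$, where $c_1\le1/64$ is chosen below. The hypothesis gives $\epsilon d\le1/2$.

The matrix $L=h^{-1}(I-\epsilon A)-I$ has nonpositive off-diagonal entries and row sums at least one, so it is a GGL. Its filter $H(A)=h(I-\epsilon A)^{-1}$ has eigenvalues in $[2h/3,2h]$, so $r(L)\le r/2$. Let $A'$ be another such matrix, or zero. The difference $D=H(A)-H(A')$ equals $(\epsilon/h)H(A)(A-A')H(A')$, whence
\begin{equation}
\tfrac49h\epsilon\|A-A'\|_F\le\|D\|_F\le4h\epsilon\|A-A'\|_F,\qquad\|D\|\le8h\epsilon d .
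\label{eq:D}
\end{equation}

We apply Lemma~\ref{lem:fano} with $\vartheta=A$, $X=Y$ and $g_A(Y)=H(A)Y$. Let $Q$ be the law of $Y$ when $A=0$. The columns of $Y$ have precision $I-H(A)$, whose eigenvalues lie in $[1/2,1]$. Also $\E\|A\|_F^2=2nd+2d(d-1)\le2Kd$. The Gaussian divergence formula and~\eqref{eq:D} give
\begin{equation}
\E\,\mathrm{KL}(P_A\|Q)\le CM\,\E\|H(A)-hI\|_F^2\le Cc_1Kd\log(K/d).
\label{eq:KL}
\end{equation}

Now let $A'$ be an independent copy of $A$. If $\|A-A'\|_F^2\le nd$, at least half of the $nd$ matching edges of $A$ lie in the support of $A'$. In one matching, the edges at $s$ specified vertices of the first set all do so with probability at most $d^s(n-s)!/n!\le(ed/n)^s$. A union bound over sets of edges gives
\[
\Pr\{\|A-A'\|_F^2\le nd\}\le(4ed/n)^{nd/2}\le e^{-Kd\log(K/d)/12}.
\]

Fix $A,A'$ outside this event. Under $Q$, the entries of $Y$ are independent centered Gaussians with a common variance of at least one. For $\lambda_i\ge0$ and independent standard Gaussians $\xi_i$, \cite[Lemma~1]{laurent} states that $\Pr\{\sum_i\lambda_i(\xi_i^2-1)\le-2\|\lambda\|\sqrt z\}\le e^{-z}$. Together with~\eqref{eq:D}, this yields
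\[
Q\bigl\{\|DY\|_F^2\le\tfrac12M\|D\|_F^2\bigr\}\le\exp\Bigl(-\frac{M\|D\|_F^2}{16\|D\|^2}\Bigr)\le e^{-cMK/d}\le e^{-cKd\log(K/d)}.
\]
The last step uses $M\ge\omega^2\ge d^2\log(K/d)$.

For $K\ge K_0$, the second condition of Lemma~\ref{lem:fano} therefore holds with $4\delta=\frac8{81}Mh^2\epsilon^2nd$ and $x=c_2Kd\log(K/d)\ge0.1$, where $c_2$ does not depend on $c_1$. By~\eqref{eq:KL}, the first condition holds once $c_1$ is small enough. The lemma gives $K\mathcal E\ge cKd\log(K/d)$, which is~\eqref{eq:lowB}.

\paragraph{The case $M\le K$}
If $\omega\ge\sqrt{\log K}$, then $d=\lfloor\omega/\sqrt{\log K}\rfloor\le\sqrt K$ is admissible in~\eqref{eq:lowB}, and $\mathcal E\ge c\,\omega\sqrt{\log K}$. If $\omega<\sqrt{\log K}$, then $\omega\sqrt{\log K}\le4\log r$. Indeed, this is immediate when $r\ge K^{1/4}$, and otherwise $\omega\le K^{-1/4}$. In both cases, combining with~\eqref{eq:lowA} proves the lower bound in~\eqref{eq:minimax}.

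For the upper bound, note that $\Lambda\asymp\log K$ and that the right side of~\eqref{eq:upper} increases with $r(L)$. Taking $m=\lceil\min\{r\sqrt{M/\Lambda},r^2\}\rceil$ bounds its bracket by
\[
2\omega\sqrt\Lambda+\frac{M+\Lambda}K+\log(2+r^2+8r)\le C\bigl(\log r+\omega\sqrt{\log K}\bigr).
\]
The estimator $Y$ has excess at most $M$, which completes~\eqref{eq:minimax}. When $M\ge\log K$, we have $\log r+\omega\sqrt{\log K}\le2M$, so the minor rule alone attains the rate.

\paragraph{The case $M>K$}
The upper bound follows from~\eqref{eq:main} and from Theorem~\ref{thm:upper} with $m=N$. If $\omega<\sqrt{\log K}$, the lower bound follows from~\eqref{eq:lowA}. Otherwise, take the largest admissible $d$ in~\eqref{eq:lowB}. Either $d=\lfloor K/2000\rfloor$ or $4d^2\log(K/d)>\omega^2$. In both cases $d\log(K/d)\ge c\psi$.\hfill$\square$

\section*{Proof of Theorem~\ref{thm:convex}}
\noindent Fix $k$, and let $z_k$ be row $k$ of $Z$. Put $\lambda=\sqrt{2\Lambda}$, $P_k(\alpha)=\sum_\ell\alpha_\ell\|y_\ell-y_k\|$ and $f_k(\alpha)=\|\sum_\ell\alpha_\ell y_\ell-w_k\|^2$. Expanding with $w_k=y_k-z_k$ gives
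\[
f_k(\alpha)+\|z_k\|^2=F_k(\alpha)-2\lambda P_k(\alpha)+2\sum_{\ell\ne k}\alpha_\ell\langle z_k,y_\ell-w_k\rangle+2\alpha_k(\|z_k\|^2-M).
\]
For $\ell\ne k$, the vector $y_\ell-w_k$ is independent of $z_k$. Thus $\Gamma=\max_{\ell\ne k}|\langle z_k,y_\ell-w_k\rangle|/\|y_\ell-w_k\|$ satisfies $\Pr\{\Gamma>x\}\le Ke^{-x^2/2}$. Integration gives $\E\Gamma^2\le C\Lambda$ and $\E(\Gamma-\lambda)_+\le1/(2M\lambda)$.

Since $\|y_\ell-w_k\|\le\|y_\ell-y_k\|+\|z_k\|$, the last two terms of the expansion total at most $2\Gamma P_k(\alpha)+2\Xi$ in absolute value. Here $\Xi=\Gamma\|z_k\|+\bigl|\|z_k\|^2-M\bigr|$, and $\E\Xi\le C\sqrt{M\Lambda}$. Comparing $\hat\alpha$ with the point mass on $k$ gives $F_k(\hat\alpha)\le2M$, so $P_k(\hat\alpha)\le M/\lambda$. For any fixed $\alpha$, the inequality $F_k(\hat\alpha)\le F_k(\alpha)$ now yields
\[
f_k(\hat\alpha)-f_k(\alpha)\le2(\Gamma-\lambda)_+M/\lambda+2(\Gamma+\lambda)P_k(\alpha)+4\Xi .
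\]
By Cauchy--Schwarz,
\begin{equation}
\E f_k(\hat\alpha)\le\E f_k(\alpha)+C\sqrt{\Lambda\,\E P_k(\alpha)^2}+C\sqrt{M\Lambda}.
\label{eq:row}
\end{equation}

The matrix $I+L$ is positive definite with nonpositive off-diagonal entries, so $H$ is entrywise nonnegative. From $(I+L)\mathbf1\ge\mathbf1$ we get $H\mathbf1\le\mathbf1$. Row $k$ of $H$, completed by $H_{k0}=1-\sum_{\ell\ge1}H_{k\ell}$, is therefore a probability vector $h_k$. By Jensen's inequality,
\[
\sum_k\E P_k(h_k)^2\le\E\sum_{k=1}^K\sum_{\ell=0}^KH_{k\ell}\|y_\ell-y_k\|^2\le2\,\E\Tr\bigl(Y^\top(I-H)Y\bigr)=2MK .
\]
Take $\alpha=h_k$ in~\eqref{eq:row} and average over $k$. The average of $\E f_k(h_k)$ is $\MSD^\star$, and the other terms average to at most $C\sqrt{M\Lambda}$.\hfill$\square$

\section*{Proof of Lemma~\ref{lem:local}}
\noindent Let $I_B$ be the diagonal indicator matrix of $B$. Then $V_k(B)=[(L+I_B)^{-1}]_{kk}$. By (E1), this is the least energy of a unit flow from $k$ to the ground that uses only edges of $L$ and data edges of agents in $B$.

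Start with the unit current for $L+I$, which has energy $H_{kk}$, and decompose it into paths by (E2). Keep every path that visits at most $t+1$ agents. Let $p$ be the total mass of the other paths. Split each of them into $t+1$ equal parts, and let part $j$ leave through the data edge of the $j$th agent on the path. The new flow visits only agents in $\mathcal N_k^t\subseteq B$, and its magnitude has not increased on any edge of $L$.

The data edge of agent $\ell$ now carries $f_\ell+g_\ell$, from the kept and the split paths respectively. Here $f_\ell$ is at most the original flow on that edge, $\sum_\ell f_\ell\le1-p$ and $\sum_\ell g_\ell=p$. Because the paths are simple, $g_\ell\le p/(t+1)$. The energy has therefore increased by at most
\[
\sum_\ell g_\ell(2f_\ell+g_\ell)\le\frac{p(2-p)}{t+1}\le\frac1{t+1}.\tag*{$\square$}
\]

\section*{Proof of Theorem~\ref{thm:local}}
\noindent Let $B_k$ be the cell of agent $k$, and let $t_k=\sup\{t:\mathcal N_k^t\subseteq B_k\}$. We use the standard padding argument for this partition~\cite{ckr,frt}. Write $n_j=|\mathcal N_k^j|$ and fix $1\le t\le T$.

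Suppose $\rho\ge t$. If the agent of highest priority in $\mathcal N_k^{\rho+t}$ lies in $\mathcal N_k^{\rho-t}$, it is the leader of every agent in $\mathcal N_k^t$. This fails with probability $1-n_{\rho-t}/n_{\rho+t}\le\log(n_{\rho+t}/n_{\rho-t})$. In the sum of these bounds over $\rho$, each increment $\log(n_{j+1}/n_j)$ appears at most $2t$ times. Hence $\Pr\{t_k<t\}\le t(1+2\log K)/T$, and
\[
\E\frac1{t_k+1}=\sum_{t\ge1}\frac{\Pr\{t_k<t\}}{t(t+1)}\le\frac{1+2\log K}T\sum_{t=1}^T\frac1{t+1}+\frac1{T+1}\le\gamma_T .
\]
Lemma~\ref{lem:local} then gives $(M/K)\sum_k\E V_k(B_k)\le\MSD^\star+\gamma_TM$.

The partition is independent of the data. The marginal precision of the models in a cell $B$ is a Schur complement of $L$, which is again a GGL~\cite{kron}. The total known-graph risk within the cell is $M\sum_{k\in B}V_k(B)$. Apply~\eqref{eq:main} or Theorem~\ref{thm:convex} in each cell, sum over cells, and average over the partition. This proves both upper bounds.

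For the converse, give the edges of the path weight $A$ and one agent a self-loop of weight $\epsilon$. As $A\to\infty$ and then $\epsilon\to0$, we have $V_k(B)\to1/|B|$ for every nonempty $B$. After $T$ rounds, the output of agent $k$ depends on at most $2T+1$ fixed rows of $Y$. The limiting MSD is thus at least $M/(2T+1)$, while $\MSD^\star\to M/K$.\hfill$\square$

\section*{Proof of Theorem~\ref{thm:regression}}
\noindent Put $\sigma^2=\sigma_v^2/n$, and define $H$ and $r=r(L)$ with this value.

\setcounter{paragraph}{0}
\paragraph{The benchmark}
Given the regressors, the stacked models have posterior precision
\[
L\otimes I_M+\sigma_v^{-2}\operatorname{diag}_k\Bigl\{\sum_iu_{k,i}u_{k,i}^\top\Bigr\},
\]
whose mean is $(L+\sigma^{-2}I)\otimes I_M$. The trace of the inverse is convex, so $\MSD_n^\star\ge\sigma^2Mr/K$.

\paragraph{A good projection}
There is a fixed candidate $\Pi$ with
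\begin{equation}
q\triangleq\operatorname{rank}\Pi\le10r,\qquad\E\|W-\Pi W\|_F^2\le C\sigma^2Mr .
\label{eq:proj}
\end{equation}
If $r\le1/2$, take $\Pi=0$ and use $\Tr L^{-1}=\sigma^2\Tr(H(I-H)^{-1})\le2\sigma^2r$. Otherwise, apply Theorem~\ref{thm:compress} with $m=\lceil r\rceil\le2r$, and let $\Pi$ project onto the range of $H_a$. For an auxiliary observation $Y'$ obeying Assumption~\ref{as:noise}, we have $\|W-\Pi W\|_F\le\|W-H_aY'\|_F$. This gives~\eqref{eq:proj}.

\paragraph{Reduction to Gaussian noise}
Let $s_k^2=\sigma_v^2+\|w_k\|^2$, $\sigma_k^2=n^{-2}\sum_id_k(i)^2$ and $S_k=I-w_kw_k^\top/s_k^2$. The variables $X_k=n^2\sigma_k^2/s_k^2$ are $\chi_n^2$ and independent of $W$. Given $W$ and all responses, the regressors are independent with laws $\mathcal N(d_k(i)w_k/s_k^2,S_k)$. Consequently,
\[
y_k=w_k+\sigma_kz_k+\varepsilon_k,\qquad\varepsilon_k=(X_k/n-1)w_k+\sigma_k(S_k^{1/2}-I)z_k,
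\]
where the $z_k\sim\mathcal N(0,I_M)$ are independent of each other, of $W$ and of the responses. The matrix $S_k^{1/2}-I$ has rank one, with eigenvalue $\sigma_v/s_k-1$. Hence
\begin{equation}
\E\|\varepsilon_k\|^2=\frac{\E[2\|w_k\|^2+(s_k-\sigma_v)^2]}n\le3\sigma^2\,\mathrm{SNR}.
\label{eq:eps}
\end{equation}
The expected maximum of $K$ variables with law $\chi_j^2/j$ is at most $C$ when $j\ge\log(2K)$. Applying this with $j=n$ and $j=M$ gives
\begin{equation}
\E\bar\sigma^2\le n^{-1}\,\E\max_k(X_k/n)\;\E\max_ks_k^2\le C(1+\mathrm{SNR})\sigma^2 .
\label{eq:sbar}
\end{equation}

\paragraph{Model selection}
We follow the argument of~\cite{birge}. Let $\Xi$ have rows $\sigma_kz_k$, and put $\Omega=Y-\Pi W-\Xi$, $\Delta=\widehat\Pi Y-\Pi W$ and $\hat q=\operatorname{rank}\widehat\Pi$. The choice of $\widehat\Pi$ and the inequality $\|Y-\Pi Y\|_F\le\|Y-\Pi W\|_F$ give
\[
\|\Delta\|_F^2\le2\langle\Xi+\Omega,\Delta\rangle+8\bar\sigma^2M(q-\hat q).
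\]
For a candidate $\Pi'$ of rank $q'$, let $P_{\Pi'}$ project onto the sum of the ranges of $\Pi$ and $\Pi'$. Then $\Delta=P_{\widehat\Pi}\Delta$. Using $2xy\le4x^2+y^2/4$ twice, we obtain
\[
\tfrac12\|\Delta\|_F^2\le4\|\Omega\|_F^2+16\bar\sigma^2Mq+4\max_{\Pi'}\bigl\{\|P_{\Pi'}\Xi\|_F^2-2\bar\sigma^2M(q+q')\bigr\}.
\]
Condition on $W$ and the responses. Then $\|P_{\Pi'}\Xi\|_F^2$ is a weighted sum of at most $M(q+q')$ independent $\chi_1^2$ variables, with weights at most $\bar\sigma^2$. So $\E\exp(\|P_{\Pi'}\Xi\|_F^2/(4\bar\sigma^2))\le e^{M(q+q')/2}$. There are at most $(K+1)^K$ candidates, and Jensen's inequality bounds the conditional mean of the maximum by $4\bar\sigma^2K\log(K+1)$.

The matrix $\Omega$ is $W-\Pi W$ plus the matrix with rows $\varepsilon_k$. Combining \eqref{eq:proj}--\eqref{eq:sbar} therefore gives
\[
\E\|\widehat\Pi Y-W\|_F^2\le2\E\|\Delta\|_F^2+2\E\|W-\Pi W\|_F^2\le C(1+\mathrm{SNR})\,\sigma^2\bigl(Mr+K\log(2K)\bigr).
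\]
Divide by $K$ and use the bound on $\MSD_n^\star$.\hfill$\square$

\end{document}
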